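\documentclass[runningheads]{llncs}

\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Match}{\operatorname{Match}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\opt}{\mathit{opt}}

\begin{document}
\title{A linear time algorithm and a fast move evaluation oracle for the Tool Loading Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fast move evaluation for the Tool Loading Problem}
\institute{}
\maketitle

\begin{abstract}
The Tool Loading Problem (TLP) asks for the minimum number of tool switches needed to process a given sequence of $n$ jobs. The jobs require sets $T_1,\dots,T_n$ drawn from $m$ tools of equal size, and the magazine holds $C$ tools. Cherniavskii and Goldengorin \cite{CG} solved the TLP in $O(Cn)$ time, a cost that is paid again for every job sequence examined. Let $N=n+m+\sum_i|T_i|$ be the input size. We first note that known interval scheduling techniques give the optimal bound $O(N)$. Our main result avoids this cost for sequences close to a given one. After $O(N\log^3N)$ preprocessing, the optimal value after replacing any $k$ jobs is found in $O(k\Delta\log^2N)$ time, where $\Delta\ge k$ bounds the total size of the old and new tool sets of these jobs. Thus a swap or a relocation of jobs is evaluated exactly in $O(C\log^2N)$ time instead of $O(Cn)$. The optimal values after all swaps, relocations and reversals are found in $O(nN\log^2N)$ total time instead of $O(Cn^3)$. All bounds are deterministic and hold in the worst case on a word RAM.
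\end{abstract}

\section{Introduction}
A machine that assembles printed circuit boards takes its components from feeders (tools) mounted in a magazine with $C$ slots. Each type of board (job) needs its own set of feeders, and the machine stands idle while feeders are switched. A planner who wants to reduce this downtime usually starts from some order of the $n$ jobs and tries small changes to it, such as swapping two jobs. Each trial requires the minimum number of switches for the new order. On a line of the size described in \cite{CG}, with $n=10^4$ and $C=32$, one trial takes about $Cn=3.2\times10^5$ steps. Trying all $5\times10^7$ swaps takes about $1.6\times10^{13}$ steps, although a swap moves at most $64$ tool requirements.

Finding the minimum number of switches for a given order is the Tool Loading Problem (TLP). Choosing the order as well is the job Sequencing and tool Switching Problem (SSP), which is NP-hard \cite{Crama}. In this paper we show that, after preprocessing, the optimal value of the TLP after a swap can be found in time proportional to the size of the two jobs, up to logarithmic factors.

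The literature on the SSP is surveyed in \cite{Calmels}. Tang and Denardo \cite{TD} solved the TLP with $m$ tools by the Keep Tool Needed Soonest (KTNS) algorithm in $O(mn)$ time. Cherniavskii and Goldengorin \cite{CG} showed that the TLP amounts to keeping as many \emph{pipes} as possible, a pipe being the stay of a tool in the magazine between two consecutive uses. Their Greedy Pipe Construction Algorithm (GPCA) takes $O(Cn)$ time. Qiu et al.\ \cite{Qiu} obtain the same bound, and it is the best one reported in the recent review by Locatelli et al.\ \cite{Locatelli}. These algorithms are called repeatedly in exact methods \cite{Locatelli} and in local search. For instance, Mecler et al.\ \cite{Mecler} use KTNS to evaluate swaps, relocations and reversals (2-opt moves).

The closest algorithmic results concern interval scheduling on $C$ machines. A best-fit greedy rule solves that problem \cite{CL,FN}, in linear time when the intervals are sorted \cite{CL}. Combining this rule with pipes solves the TLP in time linear in the input size $N$. This is our Theorem~\ref{thm:linear}, and we claim no new technique for it. Gawrychowski and Pokorski \cite{GP} simulate the same rule by jumping over preprocessed blocks. For constant $C\ge2$ they support the insertion or deletion of one of $N$ intervals in amortized time $N^{1-1/C}$, up to logarithmic factors. They tabulate states of the greedy rule, so the saving vanishes as $C$ grows.

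Our main tool is the Block Jump Algorithm (BJA), which needs no table of states. It expresses the effect of a block of jobs, of any length and for any $C$, by at most five greedy matchings (Theorem~\ref{thm:jump}). These matchings are cheap to repair when the preceding jobs change. Our main result, Theorem~\ref{thm:main}, uses this to evaluate changes of a preprocessed sequence. For a bounded number of replaced jobs the cost is $O(\log^2N)$ per tool requirement of these jobs. For a permanent replacement it is $O(\sqrt N\log^2N)$ per requirement. Neither bound depends on $C$. The following example shows why we do not simply repair the list of pipes.

\begin{example}
Let $C=2$ and let the jobs be $\{1\},\{2\},\{3\},\{1\},\{2\},\{3\},\dots$ The pipe from job $s$ to job $s+3$ needs the only spare slot during jobs $s+1$ and $s+2$. GPCA builds the pipes with $s=1,3,5,\dots$ If the first job is replaced by $\{4\}$, it builds those with $s=2,4,6,\dots$ One changed requirement reverses every later decision.
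\end{example}

Section 2 fixes the notation. Section 3 presents the algorithms, states the theorems and works through an example. Section 4 compares the time bounds, and Section 5 concludes. The proofs are in the Appendix.

\section{Problem formulation}
Let $T=\{1,\dots,m\}$ be the set of tools and let $1\le C<m$. Job $i\in\{1,\dots,n\}$, where $n\ge2$, needs the set $T_i\subseteq T$, which is given as a list and satisfies $|T_i|\le C$. Empty jobs and unused tools are allowed. A solution is a sequence of magazine states $M_1,\dots,M_n$ with $T_i\subseteq M_i\subseteq T$ and $|M_i|=C$. The TLP asks for
\[
\opt=\min\sum_{i=1}^{n-1}|M_{i+1}\setminus M_i|
\]
over all solutions. Inserting empty jobs does not change $\opt$. Put $u=\sum_i|T_i|$ and $N=n+m+u$. If every tool is used, as in \cite{CG}, then $N=O(Cn)$. All algorithms are deterministic, and all time bounds are worst-case bounds on a RAM with words of $\Theta(\log N)$ bits.

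A \emph{block} is a set of consecutive jobs. A \emph{swap} exchanges two jobs, a \emph{relocation} moves one job to another place, and a \emph{reversal} reverses the order of a block.

We represent the instance by intervals of integers. Each $t\in T_i$ gives a \emph{use} $[2i-1,2i-1]$, which belongs to job $i$. If $t$ is needed by jobs $s<e$ and by no job between them, it gives a \emph{pipe} $[2s,2e-2]$, which belongs to job $e$. Intervals of different tools are regarded as different. We always order intervals by right end, breaking ties by tool number. The intervals of jobs $1,\dots,i$ are exactly those with right end below $2i$.

For multisets, $+$, $-$, $\subseteq$ and $|\cdot|$ respect multiplicities. For a multiset $S$ of integers and a list $P$ of integer pairs $(l,r)$, such as a list of intervals, let
\[
S(x)=|\{v\in S:v<x\}|,\qquad P(a,b)=|\{(l,r)\in P:l>a,\ r<b\}|.
\]
Finally, $\low(S,j)$ is the multiset of the $j$ smallest elements of $S$. It is empty if $j\le0$ and equals $S$ if $j\ge|S|$.

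\section{BJA policy}
Algorithm~\ref{alg:sweep} is the best-fit rule of \cite{CL,FN}, applied to uses and pipes. The multiset $S$ records when each slot was last occupied, and $D$ counts the accepted intervals. Let $S_i$ and $D_i$ be their values after the intervals of jobs $1,\dots,i$. We call $S_i$ the \emph{state} after job $i$.

\begin{algorithm}[ht]
\DontPrintSemicolon
$S:=$ $C$ copies of $-1$, \ $D:=0$\;
\For{each interval $[l,r]$ in order}{
 \If{$S$ has an element smaller than $l$}{
  accept $[l,r]$, replace the largest such element by $r$, \ $D:=D+1$\;
 }
}
\caption{Sweep}\label{alg:sweep}
\end{algorithm}

\begin{theorem}\label{thm:linear}
We have $\opt=\max\{0,\,2u-C-D_n\}$. This value and an optimal solution, given as $M_1$ and a list of switches, can be computed in $O(N)$ time.
\end{theorem}

This bound is optimal for a single sequence. Indeed, let the sets $T_i$ be nonempty and partition $T$. Changing any one entry to a tool of an adjacent job lowers $\opt$ by one, so every entry must be read.

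Sweep is hard to update because each accepted right end returns to $S$ and affects later decisions. Algorithm~\ref{alg:match} is the same rule without this feedback.

\begin{algorithm}[ht]
\DontPrintSemicolon
$S^\circ:=S$, \ $R:=\varnothing$\;
\For{each pair $(l,r)\in P$ in order of $r$}{
 \If{$S^\circ$ has an element smaller than $l$}{
  accept $(l,r)$, delete the largest such element from $S^\circ$, add $r$ to $R$\;
 }
}
\Return{$(R,S^\circ)$}\;
\caption{$\Match(S,P)$}\label{alg:match}
\end{algorithm}

Consider the block of jobs $i+1,\dots,j$. Its intervals form two lists. The list $P$ holds the \emph{entering} pipes, which start at a job $s\le i$. The list $I$ holds the other, \emph{internal}, intervals. Let $E$ be the multiset of right ends of $I$. For $h\ge1$ define
\begin{align*}
(R,X_0)&=\Match(S_i,P),& V_1&=R+E,& (V_{h+1},W_h)&=\Match(V_h,I),\\
&&U_1&=E,& (U_{h+1},Y_h)&=\Match(U_h,I).
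\end{align*}
The \emph{depth} of the block is $p=|\{h\ge1:|Y_h|\ge C\}|$. We have $p\le|I|$, because $|Y_h|=|U_h|-|U_{h+1}|$. The depth does not depend on the jobs outside the block. The next theorem says that, whatever those jobs are, the result of Sweep can be read from the rounds $h=p,p+1,p+2$, and that the earlier rounds can be done in one step.

\begin{theorem}\label{thm:jump}
For every block, with the notation above, the following hold.
\begin{enumerate}
\item $W_{h+1}\subseteq W_h$ for $h\ge1$. With $X_h=W_h-W_{h+1}$ for $h\ge1$,
\begin{align}
D_j-D_i&=pC+|V_{p+1}|-\max\{0,|W_{p+1}|-C\},\label{eq:D}\\
S_j&=W_{p+2}+\low(X_{p+1},C-|W_{p+2}|)+\low(X_p,C-|W_{p+1}|).\label{eq:S}
\end{align}
\item For each $h\ge1$ there is a list $I^h$ of at most $|I|$ pairs, depending only on $I$ and $h$, such that $V_{h+1}$ is the first output of $\Match(V_1,I^h)$.
\end{enumerate}
\end{theorem}

We call $D_j-D_i$ the \emph{gain} of the block. Its \emph{summary} consists of $p$ and, if $p\ge2$, the list $I^{p-1}$. Given the summary, Algorithm~\ref{alg:bja} crosses the block with at most five calls of $\Match$.

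\begin{algorithm}[ht]
\DontPrintSemicolon
$(R,X_0):=\Match(S_i,P)$, \ $V_1:=R+E$\;
\lIf{$p\ge2$}{$V_p:=$ the first output of $\Match(V_1,I^{p-1})$}
\lFor{$h=\max\{1,p\},\dots,p+2$}{$(V_{h+1},W_h):=\Match(V_h,I)$}
\Return{the gain \eqref{eq:D} and the state \eqref{eq:S}}\;
\caption{BJA}\label{alg:bja}
\end{algorithm}

\begin{example}
Take the instance of \cite{CG}, where $C=4$, $T_1=\{1,2\}$, $T_2=\{2,3\}$, $T_3=\{4,5,6\}$, $T_4=\{1,4,6,7\}$ and $T_5=\{3,4,6\}$. Superscripts in this example denote multiplicities. Sweep gives $D_2=5$ and $S_2=\{-1,-1,3,3\}$. For the block of jobs $3,4,5$,
\[
P=([2,6],[4,8]),\qquad I=([5,5]^3,[6,6]^2,[7,7]^4,[8,8]^2,[9,9]^3).
\]
Here $Y_1=\{7,9^3\}$ and $Y_2=\{9^3\}$, so $p=1$. BJA finds $R=\{6,8\}$, $W_1=\{7^2,9^3\}$, $V_2=\{6^2,7^4,8^2,9^3\}$, $W_2=\{7,9^3\}$ and $W_3=\{9^3\}$. Hence the gain is $4+11=15$, $S_5=\{7,9^3\}$, $D_5=20$, and $\opt=28-4-20=4$.

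Now replace $T_2$ by $\{2\}$. Then $D_2=4$, $S_2=\{-1,-1,1,3\}$, and the pipe $[4,8]$ disappears. The multiset $R$ loses its $8$ and $W_1$ loses one $7$, while $V_2,W_2,W_3$ stay the same. So $D_5=19$ and $\opt=26-4-19=3$.
\end{example}

The time analysis rests on two facts. First, one change in the input of $\Match$ causes $O(1)$ changes in its output, and they can be found in $O(\log N)$ time. The same is therefore true of BJA. Second, changing $d$ intervals changes each state $S_i$ by at most $2d$ elements, even if it reverses every decision of Sweep. The changes thus do not accumulate as we pass from block to block. This leads to our main theorem.

\begin{theorem}\label{thm:main}
Let a TLP instance of size $N$ be given. When $k$ sets $T_i$ are replaced by sets $T_i'\subseteq T$ with $|T_i'|\le C$, let $\Delta$ be the sum of $1+|T_i|+|T_i'|$ over the replaced jobs.
\begin{enumerate}
\item After $O(N\log^3N)$ preprocessing, the value $\opt$ after any replacement of $k$ jobs of the given sequence can be found in $O(k\Delta\log^2N)$ time. A swap of jobs $i,j$ is evaluated in $O((1+|T_i|+|T_j|)\log^2N)$ time, and a relocation of job $i$ in $O((1+|T_i|)\log^2N)$ time.
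\item After the same preprocessing, the value $\opt$ after cutting the given sequence into $k$ blocks, reordering them and reversing any of them can be found in $O(km\log^2N)$ time.
\item The values $\opt$ of all sequences obtained by one swap, one relocation or one reversal can be found in $O(nN\log^2N)$ total time, including preprocessing.
\item After $O(N\log^2N)$ preprocessing, $\opt$ can be maintained under permanent replacements of single jobs in $O(\Delta\sqrt N\log^2N)$ time each, as long as the size of the instance stays $O(N)$.
\end{enumerate}
\end{theorem}

\section{Comparison of time complexities}
Table~\ref{tab} lists the bounds for instances in which every tool is used. The first three algorithms solve each sequence from scratch. In the last column we have used $|T_i|\le C$.

\begin{table}[ht]
\centering
\caption{Time to find optimal values. Entries marked $*$ require preprocessing.}\label{tab}
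\begin{tabular}{l|c|c|c|c}
\hline
task & KTNS & GPCA & Theorem~\ref{thm:linear} & Theorem~\ref{thm:main}\\
\hline
one sequence & $O(mn)$ & $O(Cn)$ & $O(N)$ & --\\
one swap or relocation & $O(mn)$ & $O(Cn)$ & $O(N)$ & $O(C\log^2N)^*$\\
one reversal & $O(mn)$ & $O(Cn)$ & $O(N)$ & $O(m\log^2N)^*$\\
all these moves & $O(mn^3)$ & $O(Cn^3)$ & $O(n^2N)$ & $O(nN\log^2N)$\\
permanent replacement & $O(mn)$ & $O(Cn)$ & $O(N)$ & $O(C\sqrt N\log^2N)^*$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:linear} improves on GPCA when the average job is much smaller than the magazine. Theorem~\ref{thm:main} needs no such condition. For the set of all moves it saves a factor of order $n/\log^2N$ even over the linear time algorithm. The bounds for one reversal and for a permanent replacement help only when $m$, respectively $\Delta\sqrt N$, is well below $N$.

This comparison is asymptotic, and we have not run computational experiments. Because BJA is implemented with search trees, we do not expect it to be faster on benchmark instances with a few dozen jobs.

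\section{Conclusions}
The TLP has time complexity $\Theta(N)$. After almost linear preprocessing, the optimal value following a change of a bounded number of jobs can be found in time proportional to their size, up to a factor $O(\log^2N)$. Such a query returns the value only. The loading itself can be recovered for the chosen sequence by Theorem~\ref{thm:linear}. Our proofs use the assumption that all switches cost the same. Tool-dependent costs, faster permanent updates for large magazines and a practical implementation are left for future work.

\appendix
\section{Appendix}

\subsection{Proof of Theorem 1}
All variables range over integers, and $\mathbf 1[\cdot]$ denotes an indicator. We use the following observation several times. If $G$ is nonincreasing, then
\begin{equation}\label{eq:closure}
\min_{x\le y\le z}\{F(y)+G(y)\}=\min_{x\le y\le z}\Big\{\min_{y\le y'\le z}F(y')+G(y)\Big\},
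\end{equation}
because for fixed $y'$ the best choice on the right is $y=y'$.

\begin{lemma}\label{lem:match}
Let $(R,S^\circ)=\Match(S,P)$, and let $z\le\infty$ satisfy $l\le z$ for all $(l,r)\in P$. Then for all $x\le z$ and all $b$,
\begin{align}
\min_{x\le y\le z}\{S(y)+P(y,\infty)\}&=|R|+S^\circ(x),\label{eq:rest}\\
\min_{y\le z}\{S(y)+P(y,b)\}&=R(b).\label{eq:out}
\end{align}
\end{lemma}
\begin{proof}
Equation \eqref{eq:rest} is clear for an empty list. Let $P$ consist of one pair $(l,r)$. The left side is $S(x)$ if $x\ge l$, and $\min\{S(x)+1,S(l)\}$ if $x<l$. If the pair is rejected, then $S(l)=0$, and both expressions equal $S(x)$. If it is accepted and deletes $v$, the left side is $S(x)+1$ for $x\le v$ and $S(x)$ for $x>v$. This equals $1+S^\circ(x)$.

For a longer list use induction. Let $(l,r)$ be the last pair and $P'$ the list of the others. Apply \eqref{eq:closure} with $F(y)=S(y)+P'(y,\infty)$ and $G(y)=\mathbf 1[l>y]$. The induction hypothesis evaluates the inner minimum, and the case of one pair then gives \eqref{eq:rest}.

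For \eqref{eq:out}, apply \eqref{eq:rest} to the prefix of $P$ with $r<b$ and let $x\to-\infty$. \qed
\end{proof}

For a finite set $K$ of nonnegative integers, let $\mathit{cost}_i(K)$ be $C|K|$ plus the number of intervals of jobs $1,\dots,i$ that are \emph{missed} by $K$, that is, contain no point of $K$. Put $\max\varnothing=-1$. The case $x=-1$ of the next lemma is the usual min--max relation for packing intervals. The general case describes the whole state.

\begin{lemma}\label{lem:dual}
For $0\le i\le n$ and $-1\le x\le2i$,
\[
\min\{\mathit{cost}_i(K):K\subseteq[0,2i],\ \max K\ge x\}=D_i+S_i(x).
\]
\end{lemma}
\begin{proof}
We maintain this identity during Sweep, counting only the intervals processed so far and using a bound $z$ in place of $2i$. It holds at the start with $z=-1$. For $z=0,1,\dots$ we first raise the bound to $z$ and then process the intervals with right end $z$.

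When the bound is raised, all processed intervals and all elements of $S$ lie below $z$. The cheapest set containing $z$ therefore costs $D+C=D+S(z)$. This gives the identity for $x=z$. It also preserves it for $x<z$, since $S(x)\le C$.

An interval $[l,z]$ is missed by $K\subseteq[0,z]$ exactly when $l>\max K$. By \eqref{eq:closure}, processing it turns the left side into
\[
\min_{x\le y\le z}\{D+S(y)+\mathbf 1[l>y]\}.
\]
By \eqref{eq:rest} this is the new value of $D+S(x)$, as inserting $z$ into $S$ does not affect $S(x)$ for $x\le z$. The lemma is the identity just after the bound is raised to $2i$. \qed
\end{proof}

We now prove Theorem~\ref{thm:linear}.
\begin{proof}
A \emph{packing} is a set of intervals that covers no integer more than $C$ times. The accepted intervals form $C$ chains of disjoint intervals, so they are a packing. Any packing has at most $\mathit{cost}_n(K)$ members, for every $K$. By Lemma~\ref{lem:dual}, $D_n$ is thus the maximum size of a packing. When Sweep reaches the uses of job $i$, all $C$ elements of $S$ are smaller than $2i-1$, so it accepts all these uses. Hence it accepts $\kappa=D_n-u$ pipes.

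Take any solution, and call a pipe from $s$ to $e$ \emph{kept} if its tool lies in $M_s,\dots,M_e$. The uses and the kept pipes form a packing, since those containing a given point of $\{2i-1,2i\}$ belong to distinct tools of $M_i$. So at most $\kappa$ pipes are kept. Each use that does not end a kept pipe needs its own loading of the tool, either in $M_1$ or by a switch. Therefore $\opt\ge u-\kappa-C=2u-C-D_n$.

Conversely, start with an empty magazine. Call a loaded tool \emph{free} at job $i$ if none of its accepted intervals contains $2i-1$. Load each missing tool of $T_i$ into an empty slot if there is one, and otherwise in place of a free tool. A free tool exists in the latter case, or $2i-1$ would be covered $C+1$ times. A use that ends an accepted pipe needs no loading, so there are at most $u-\kappa$ loadings. The first $C$ of them go into empty slots and can be moved to $M_1$. If there are fewer than $C$, complete $M_1$ arbitrarily. This solution has at most $\max\{0,u-\kappa-C\}$ switches. A loaded tool becomes or ceases to be free only next to one of its uses, so the construction takes $O(N)$ time with a doubly linked list of free tools.

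It remains to run Sweep in $O(N)$ time, which we do as in \cite{CL}. The intervals are generated and bucket sorted in $O(N)$ time. Write the $C$ initial elements and then all right ends, in order, in an array. Delete an entry when it leaves $S$ or when its interval is rejected. When $[l,r]$ is processed, the undeleted entries smaller than $l$ are exactly the elements of $S$ smaller than $l$. So we need the last undeleted entry at or before a position that can be tabulated in advance for each $l$. By the interval union--find structure of Gabow and Tarjan \cite{GT85}, any online sequence of $O(N)$ such queries and deletions on an array of length $O(N)$ takes $O(N)$ time. \qed
\end{proof}

\subsection{Proof of Theorem 2}
\begin{lemma}\label{lem:mono}
If $S\subseteq\widetilde S$, then each output of $\Match(S,P)$ is contained in the corresponding output of $\Match(\widetilde S,P)$.
\end{lemma}
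\begin{proof}
We check that each pair $(l,r)$ preserves the inclusion $S^\circ\subseteq\widetilde S^\circ$. If the first run accepts the pair and deletes $v$, the second also accepts it. It deletes either $v$ or a larger element below $l$, which is absent from $S^\circ$. If only the second run accepts, it again deletes an element absent from $S^\circ$. \qed
\end{proof}

The next lemma is a form of Tiskin's theorem on products of unit-Monge matrices \cite{Tiskin}. We give a proof in terms of $\Match$.

\begin{lemma}\label{lem:prod}
For lists $P$ and $Q$ there is a list $P\otimes Q$ of at most $|P|$ pairs such that $(P\otimes Q)(a,b)=\min_c\{P(a,c)+Q(c,b)\}$ for all $a,b$.
\end{lemma}
\begin{proof}
Start with $S=\varnothing$ and follow $(R,S^\circ)=\Match(S,Q)$. Take the pairs $(l,r)\in P$ in order of decreasing $l$, and insert each $r$ into $S$. By Lemma~\ref{lem:mono} and the equality $|R|+|S^\circ|=|S|$, an insertion either leaves $R$ unchanged or adds one element $r'$ to it. In the second case put $(l,r')$ into $P\otimes Q$. When exactly the pairs with $l>a$ have been taken, $S(c)=P(a,c)$ and $R(b)=(P\otimes Q)(a,b)$. Now apply \eqref{eq:out} with $z=\infty$. \qed
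\end{proof}

We now prove Theorem~\ref{thm:jump}.
\begin{proof}
Let $I^h$ be a product of $h$ copies of $I$. Repeated use of \eqref{eq:out} gives $V_{h+1}(b)=\min_a\{V_1(a)+I^h(a,b)\}$. One more use of \eqref{eq:out} proves Statement 2. We prove Statement 1 in four steps.

\smallskip\noindent\textbf{Step 1: nesting.}
We have $V_2\subseteq E=U_1\subseteq V_1$. By Lemma~\ref{lem:mono} and induction, $V_{h+1}\subseteq U_h\subseteq V_h$ and
\[
W_{h+1}\subseteq Y_h\subseteq W_h\qquad(h\ge1).
\]
Hence $|W_h|$ and $|Y_h|$ are nonincreasing, and the number $q=|\{h\ge1:|W_h|\ge C\}|$ is $p$ or $p+1$.

\smallskip\noindent\textbf{Step 2: splitting the sets $K$.}
Shift all times by $-2i$ and put $L=2(j-i)$. The elements of $S_i$ and the intervals of earlier jobs now lie below $0$. Entering pipes satisfy $l\le0\le r<L$, and internal intervals satisfy $0<l\le r<L$. For $-1-2i\le x\le L$ put
\[
\psi(x)=D_j-D_i+S_j(x).
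\]
We compute $\psi$ from Lemma~\ref{lem:dual}. Write $K=K^-\cup K^+$ with $K^-\subseteq[-2i,0]$ and $K^+\subseteq[0,L]$, and charge $C(|K^-|+|K^+|)$ for the points. Allowing the point $0$ to be charged twice does not change the minimum. Earlier intervals can meet only $K^-$, and internal intervals only $K^+$. An entering pipe is missed exactly when $l>\max K^-$ and $r<a$, where $a=\min K^+$ and $\min\varnothing=\infty$.

Fix $K^+$, and minimize over $K^-$ with $\max K^-\ge x'$. By Lemma~\ref{lem:dual} and \eqref{eq:closure}, the charge for $K^-$, the earlier intervals and $P$ is
\[
\min_{x'\le y\le0}\{D_i+S_i(y)+P(y,a)\}.
\]
By Lemma~\ref{lem:match}, this is $D_i+R(a)$ if $K^-$ is unrestricted, and $D_i+|R|+X_0(x')$ if $K^+$ is empty. For $0\le x\le L$, let $f(x)$ be the minimum of
\begin{equation}\label{eq:f}
R(\min K^+)+C|K^+|+|\{\text{intervals of $I$ missed by }K^+\}|
\end{equation}
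over nonempty $K^+\subseteq[0,L]$ with $\max K^+\ge x$. A set with $\max K\ge0$ can be split so that $K^+$ contains $\max K$. Since $|R|+|I|=|V_1|$, we obtain
\begin{equation}\label{eq:psi}
\psi(x)=f(x)\ \ (x\ge0),\qquad \psi(x)=\min\{|V_1|+X_0(x),\,f(0)\}\ \ (x<0).
\end{equation}

\smallskip\noindent\textbf{Step 3: fixing the number of points.}
For $h\ge1$ and $0\le x\le L$, let $F_h(x)$ be the minimum of
\begin{equation}\label{eq:walk}
R(c_1)+hC+E(c_1)+\sum_{g=1}^{h-1}I(c_g,c_{g+1})+I(c_h,\infty)
\end{equation}
over all integers $c_1,\dots,c_h$ with $c_h\ge x$. Eliminating $c_1,\dots,c_{h-1}$ by \eqref{eq:out} and $c_h$ by \eqref{eq:rest} gives
\begin{equation}\label{eq:F}
F_h(x)=hC+|V_{h+1}|+W_h(x).
\end{equation}

We claim that $f=\min_hF_h$. If $c_1<\dots<c_h$ are the points of $K^+$, then \eqref{eq:walk} equals \eqref{eq:f}. Conversely, take any sequence with $c_h\ge x$. Raising negative entries to $0$ and lowering entries above $L$ to $L$ changes no term. After doing so, let $K^+=\{c_1,\dots,c_h\}$. Then $\min K^+\le c_1$, $|K^+|\le h$ and $\max K^+\ge x$. The walk $-\infty,c_1,\dots,c_h,\infty$ jumps from left to right over every interval missed by $K^+$, so \eqref{eq:walk} counts each such interval at least once. Thus \eqref{eq:f} is at most \eqref{eq:walk}, and the claim follows.

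\smallskip\noindent\textbf{Step 4: choosing the number of points.}
We have $|V_h|-|V_{h+1}|=|W_h|$. So \eqref{eq:F} gives
\[
F_{h+1}(x)-F_h(x)=C-|W_{h+1}|-X_h(x),
\]
which lies between $C-|W_h|$ and $C-|W_{h+1}|$. Hence $F_{h+1}\le F_h$ for $h<q$, and $F_{h+1}\ge F_h$ for $h>q$. We show that for all $x$
\begin{equation}\label{eq:final}
\psi(x)=qC+|V_{q+1}|+W_{q+1}(x)+\min\{X_q(x),\,C-|W_{q+1}|\}.
\end{equation}

\textbf{Case 1}: $q\ge1$. Then $f=\min\{F_q,F_{q+1}\}$, which is \eqref{eq:final} for $x\ge0$. The multisets $W_h$ have no negative elements, so $f(0)=qC+|V_{q+1}|$. Moreover $|V_1|-|V_{q+1}|=\sum_{h\le q}|W_h|\ge qC$. By \eqref{eq:psi}, $\psi(x)=f(0)$ for $x<0$, in agreement with \eqref{eq:final}.

\textbf{Case 2}: $q=0$. Then $f(x)=F_1(x)=|V_1|+C-|W_1|+W_1(x)$, and \eqref{eq:psi} gives \eqref{eq:final} for $x<0$. From $V_2\subseteq E$ we get $|W_1|\ge|R|$. All elements of $X_0$ are negative, so for $x\ge0$ we have $X_0(x)=C-|R|\ge C-|W_1|$. This gives \eqref{eq:final} for $x\ge0$.

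All multisets involved lie in $[-1-2i,L-1]$, and $C-|W_{q+1}|>0$. So \eqref{eq:final} means that
\[
D_j-D_i=qC+|V_{q+1}|,\qquad S_j=W_{q+1}+\low(X_q,C-|W_{q+1}|).
\]
If $q=p+1$, then $|W_{p+1}|\ge C$. The last term of \eqref{eq:S} is empty, and \eqref{eq:D} equals $(p+1)C+|V_{p+2}|$. If $q=p$, then $|W_{p+1}|<C$. The first two terms of \eqref{eq:S} add up to $W_{p+1}$, and \eqref{eq:D} equals $pC+|V_{p+1}|$. In both cases \eqref{eq:D} and \eqref{eq:S} hold. \qed
\end{proof}

\subsection{Proof of Theorem 3}
All multisets and lists below have size polynomial in $N$. A step function is stored as a balanced search tree of its jumps, with the sum and the least partial sum of every subtree. Each of the following then takes $O(\log N)$ time: adding $\pm1$ on a half-line, finding a value or the minimum on a range, and finding the first or last point of a range at which the value is at most a given number.

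A multiset $S$ is stored as the function $S(\cdot)$, which also supports rank and selection queries. The trees are made persistent by path copying \cite{ST}, so a copy costs $O(1)$. A \emph{change} of a multiset or a list is one insertion or deletion.

The next lemma uses the standard exchange rules for the matroid of unit jobs with deadlines (see, e.g., \cite{GT84}).

\begin{lemma}\label{lem:dyn}
The pair $(R,S^\circ)=\Match(S,P)$ can be maintained in $O(\log N)$ time per change of $S$ or $P$. Each such change causes $O(1)$ changes of $R$ and $S^\circ$, which are reported.
\end{lemma}
\begin{proof}
Call $A\subseteq P$ independent if its pairs $(l,r)$ can be assigned distinct elements $v$ of $S$ with $v<l$. This defines a transversal matroid. By Hall's theorem, $A$ is independent exactly when
\[
\sigma(y)=S(y)-|\{(l,r)\in A:l\le y\}|
\]
is nonnegative for all $y$. By K\H{o}nig's theorem, a sublist $P'$ has rank $\min_y\{S(y)+P'(y,\infty)\}$. By Lemma~\ref{lem:match}, the number of pairs accepted from each prefix of $P$ is thus the rank of that prefix. So the set $A$ of accepted pairs is the greedy basis for the order of $P$.

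We store the function $\sigma$ for this $A$. We also store $P$ in a tree sorted by $l$. Each subtree records its last accepted pair and its first rejected pair in the order of $P$.

When a pair is inserted, the greedy basis gains it and loses the last member of the circuit formed, if there is one. So we add the pair to $A$. If $\sigma$ becomes negative, first at $y$, the circuit consists of the members of $A$ with $l\le y$, and we remove the last of them.

Deleting a rejected pair does not affect $A$. When an accepted pair is deleted, the greedy basis gains the first rejected pair that can now be added, if there is one. This is the first rejected pair whose $l$ exceeds all zeros of the updated $\sigma$.

Changes of $S$ reduce to these cases. For $v\in S$, a dummy pair with $l=v+1$ at the head of $P$ is accepted and deletes $v$. It has the same effect on the other pairs and on $\sigma$ as removing $v$ from $S$. So deleting $v$ is handled as inserting the dummy pair, and inserting $v$ as deleting it.

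In every case $A$, and hence $R$, undergoes $O(1)$ changes, found by $O(1)$ tree operations. Finally, \eqref{eq:rest} applied to the list $A$ gives $S^\circ(x)=\min_{y\ge x}\sigma(y)$. An update adds $\pm1$ to $\sigma$ on $O(1)$ half-lines $[y_0,\infty)$. Adding $1$ raises $\min_{y\ge x}\sigma(y)$ by one exactly for $x>y^*$. Here $y^*$ is the last point below $y_0$ with $\sigma(y^*)\le\min_{y\ge y_0}\sigma(y)$ before the addition, or $-\infty$ if there is none. Subtracting $1$ is the inverse operation. So $S^\circ$ also undergoes $O(1)$ changes, found in $O(\log N)$ time. \qed
\end{proof}

A \emph{tile} is a block together with a stored run of BJA on it. In particular, it stores the incoming state, the outgoing state and the gain.

\begin{lemma}\label{lem:tile}
Let the $\nu$ intervals of a block be given.
\begin{enumerate}
\item Its summary can be computed in $O((\nu+1)\log^2N)$ time.
\item Given the summary and the tree of the incoming state, its tile can be built in $O((\nu+1)\log N)$ time.
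\item Suppose that the jobs preceding the block are altered, and that this causes $d$ given changes of the incoming state and the entering pipes. In $O((d+1)\log N)$ time we can update the tile and report the net changes of the outgoing state.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By Lemma~\ref{lem:dyn}, a call of $\Match$ and the construction in Lemma~\ref{lem:prod} take $O(\nu\log N)$ time on inputs of size at most $\nu$. Compute $I^{2^g}$ for all $2^g\le|I|$ by squaring. If $|Y_1|<C$, then $p=0$. Otherwise set $h=1$ and go through the values of $g$ in decreasing order. Obtain $U_{h+2^g}$ from $\Match(U_h,I^{2^g})$ and $Y_{h+2^g}$ from one more call. Increase $h$ by $2^g$ if $|Y_{h+2^g}|\ge C$. Since $|Y_h|$ is nonincreasing and $p\le|I|$, the search ends with $h=p$. The product of the powers by which $h$ was increased is $I^{p-1}$. We have used $O(\log N)$ calls and products.

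2. We keep each call in Algorithm~\ref{alg:bja} in the structure of Lemma~\ref{lem:dyn}. For the first call we start with an empty list, for which $\sigma$ and $X_0$ are copies of the incoming state, and insert the entering pipes. The other calls have inputs of size at most $\nu$ and are built by insertions. We also store $X_p$ and $X_{p+1}$. The outgoing state and the gain are obtained by running Sweep through the block on a copy of the incoming state. Note that the $C$ elements of the state are never scanned.

3. Pass the changes through the at most five calls in turn. By Lemma~\ref{lem:dyn}, each output undergoes $O(d)$ changes. Subtraction gives the $O(d)$ net changes of $X_p$ and $X_{p+1}$. One change of $X$, or a change of $j$ by one, causes at most two changes of $\low(X,j)$, and they are found by rank and selection queries. So \eqref{eq:S} yields $O(d)$ changes of the outgoing state. We sort them, cancel opposite ones and apply the rest. The gain is given by \eqref{eq:D}. \qed
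\end{proof}

\begin{lemma}\label{lem:stable}
Consider two sequences with the same $n$ and $C$. If $d$ intervals occur in exactly one of them, then their states after any job differ by at most $2d$ changes.
\end{lemma}
\begin{proof}
Run both sweeps together, and let $\delta$ be the size of the symmetric difference of their multisets. An interval that occurs in one sequence only increases $\delta$ by at most $2$.

Now consider a common interval $[l,r]$. If both runs reject it, or both delete the same value, then $\delta$ is unchanged. Suppose that they delete values $v<v'$. Then $v'$ is absent from the multiset that loses $v$. So deleting $v'$ lowers $\delta$ by one, deleting $v$ raises it by at most one, and inserting $r$ into both has no effect. If only one run accepts, it deletes a value absent from the other multiset, which lowers $\delta$ by one. Inserting $r$ then raises $\delta$ by at most one. Thus a common interval never increases $\delta$. \qed
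\end{proof}

For every tool we also keep a search tree of the jobs that use it.

\begin{lemma}\label{lem:prop}
Let the sequence be partitioned into $\tau$ tiles. Let some jobs be replaced, each of which forms a tile by itself, and let $\Delta$ be as in Theorem~\ref{thm:main}. Then all $\tau$ tiles and $\opt$ can be updated in $O(\tau\Delta\log N)$ time.
\end{lemma}
\begin{proof}
Adding or removing one tool requirement changes one use and at most three pipes. So $O(\Delta)$ intervals change, and the trees of the tools give them in $O(\Delta\log N)$ time.

Visit the tiles from left to right, passing on the net changes of the state. By Lemma~\ref{lem:stable} there are $O(\Delta)$ of them at every boundary, with an absolute constant. In a tile without a replaced job, the internal intervals stay the same and $O(\Delta)$ entering pipes change. Lemma~\ref{lem:tile} updates it in $O(\Delta\log N)$ time.

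For a replaced job, apply the incoming changes to the stored incoming state and build a new tile. Its summary is immediate: $p=1$ if $|T_i'|=C$, and $p=0$ otherwise. The outgoing changes are the incoming ones, plus those made by Sweep on the new job, minus those it made on the old job. This also takes $O(\Delta\log N)$ time.

Finally, $D_n$ is the sum of the gains, and Theorem~\ref{thm:linear} gives $\opt$. \qed
\end{proof}

We now prove Theorem~\ref{thm:main}.
\begin{proof}
A block is \emph{dyadic} if it has the form $\{a2^g+1,\dots,(a+1)2^g\}$. Every job lies in $O(\log n)$ dyadic blocks. Every block is the disjoint union of its $O(\log n)$ maximal dyadic subblocks.

\smallskip\noindent\textbf{Statement 1.}
Run Sweep with persistent trees and keep all states $S_i$. Build the summary and the tile of every dyadic block. By Lemma~\ref{lem:tile} this takes $O(N\log n\log^2N)$ time. For a query, partition the sequence into the $k$ replaced jobs and $O(k\log n)$ other dyadic blocks. Apply Lemma~\ref{lem:prop}, read $\opt$, and undo all writes to memory. This takes $O(k\Delta\log n\log N)$ time.

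A swap is a replacement of two jobs. To cover relocations, also preprocess the sequence with an empty job inserted in every gap and at both ends. A relocation then replaces $T_i$ by the empty set and one empty job by $T_i$.

\smallskip\noindent\textbf{Statement 2.}
Within the same preprocessing time, build a tile for every dyadic block and for its reverse, each taken as an instance of its own. Record the first and last use of every tool that occurs in it. The queried sequence is a concatenation of $O(k\log n)$ such blocks.

Traverse these blocks, keeping the state as an explicit list and the latest use of each tool in an array. The entering pipes of the next block are found in $O(m)$ time. Shift them and the state to the time scale of the stored tile, which is legitimate because Theorem~\ref{thm:jump} is invariant under shifts. They differ from the stored input by at most $2C+m$ changes. Update the tile by Lemma~\ref{lem:tile}, read the gain and the outgoing state, and undo the update. Since $C<m$, each block costs $O(m\log N)$ time.

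\smallskip\noindent\textbf{Statement 3.}
The preprocessing time $O(N\log n\log^2N)$ is within the bound. Summing Statement 1 over all swaps and relocations gives $O(nN\log^2N)$.

For reversals, fix $i$. For $j=i-1,\dots,n$ define a sequence $Q_j$ with $3n$ positions. Job $x$ is at position $x$ if $x<i$, at position $2n+1-x$ if $i\le x\le j$, and at position $2n+x$ if $x>j$. All other positions hold empty jobs. Apart from these, $Q_j$ is the given sequence with jobs $i,\dots,j$ reversed. It is obtained from $Q_{j-1}$ by replacing the jobs at positions $2n+1-j$ and $2n+j$, with $\Delta=O(1+|T_j|)$.

For this step we partition $Q_{j-1}$ into the following $O(\log n)$ tiles:
\begin{itemize}
\item the two replaced positions;
\item the images of the maximal dyadic subblocks of $[1,i-1]$, $[i,j-1]$ and $[j+1,n]$, where those of $[i,j-1]$ appear reversed;
\item at most two runs of empty jobs, which have no intervals.
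\end{itemize}
Tiles shared with the previous step are up to date. We build the others from left to right. Each takes its incoming state from its left neighbour (or the initial state), its intervals from the trees of the tools, and its summary, suitably shifted, from the preprocessing. Then we apply Lemma~\ref{lem:prop}.

As $j$ grows, a dyadic block is maximal in $[i,j-1]$ from the step at which it is first contained in this range until its parent is. Likewise, it is maximal in $[j+1,n]$ during one run of consecutive steps. So for fixed $i$ its tile is built at most twice, and all tiles are built in $O(N\log n\log N)$ time. The applications of Lemma~\ref{lem:prop} take $\sum_jO((1+|T_j|)\log n\log N)$ time, which is within the same bound. Summing over $i$ proves the statement.

\smallskip\noindent\textbf{Statement 4.}
Give job $i$ the weight $1+|T_i|$. We keep a partition into tiles with two properties. Every tile is a single job or has weight at most $\sqrt N$, and any two adjacent tiles have total weight above $\sqrt N$. Such a partition has $O(\sqrt N)$ tiles. It is found greedily, and its tiles are built in $O(N\log^2N)$ time.

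To replace job $i$, first split its tile into at most three so that the job stands alone, unless it already does. This takes $O(\sqrt N\log^2N)$ time. Then apply Lemma~\ref{lem:prop}, in $O(\Delta\sqrt N\log N)$ time. Finally, merge two adjacent tiles as long as some adjacent pair has total weight at most $\sqrt N$. Merging only increases weights, so only the at most three parts and their two neighbours can be involved. There are thus at most four merges, and each takes $O(\sqrt N\log^2N)$ time by Lemma~\ref{lem:tile}. \qed
\end{proof}

\end{document}
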